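# A RANK ARGUMENT FOR APPROXIMATE FACTORIZATION CONSTRAINT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dollar and Wathen used Schilders' factorization to build constraint preconditioners that retain all but one diagonal block of a symmetric saddle-point matrix. For $n$ variables and $m<n$ constraints, with the leading $m\times m$ block of the constraint matrix nonsingular, they proved that the preconditioned Krylov subspace has dimension at most $n-m+1$. We prove this theorem by a rank count, without factorizations, eigenvalues, or matrix polynomials. When the reduced Hessian is approximated by the trailing block of the Hessian, assumed positive definite, the same count lowers their bound $\min(2m+2,n-m+1)$ to $\min(2m+1,n-m+1)$. Examples show that both bounds proved here are attained for all $0<m<n$.

**Key words.** constraint preconditioners, saddle-point matrices, Krylov subspaces, low-rank perturbations

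**AMS subject classifications.** 65F08, 65F10

## 1. Introduction.

Equality-constrained quadratic programs lead to linear systems with a coefficient matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric and $B\in\mathbb R^{m\times n}$ has rank $m$. Throughout, $0<m<n$. A *constraint preconditioner* is a nonsingular matrix

$$
\mathcal P=\begin{bmatrix}G&B^T\\ B&0\end{bmatrix}\tag{1.2}
$$

with the same constraint blocks. For a square matrix $T$ and a vector $b$, write

$$
\mathcal K(T,b)=\operatorname{span}\{b,Tb,T^2b,\dots\}.
$$

If $\mathcal A$ is nonsingular and $b$ is the initial preconditioned residual, then $\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)$ bounds the number of GMRES iterations in exact arithmetic.

Keller, Gould, and Wathen [6] obtained the bound $n-m+2$ for this dimension, and Loghin [7] later refined and extended their analysis. Dollar and Wathen [5] used a factorization due to Schilders to define a particular family of matrices $G$. Their main theorem [5, Theorem 4.2] lowers the bound to $n-m+1$ for that family. Its proof factorizes both $\mathcal A$ and $\mathcal P$, computes $\mathcal P^{-1}\mathcal A$ block by block, and expands a polynomial in this matrix by a recursion. The roots of the polynomial come from the eigenvalue analysis of [6], and diagonalizability of one block shows that it vanishes.

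Several related analyses exist. Cao [2] studied a class of constraint preconditioners for nonsymmetric problems. Pestana and Rees [8] studied preconditioners obtained by approximating the reduced Hessian in a nullspace factorization, a construction that includes the present family. Rank counts are used to bound the number of nonunit eigenvalues in [5, Theorem 4.4] and by Dollar, Gould, and Wathen [4]. Those counts are made on reduced matrices of order $n-m$, so a further argument is needed to reach the Krylov subspace of the full matrix.

Here the count is made directly on $\mathcal A-\mathcal P$. The underlying principle is well known: if $T-I$ has rank $r$, then every Krylov subspace of $T$ has dimension at most $r+1$. For its GMRES form, see Campbell, Ipsen, Kelley, and Meyer [1] and Carr, de Sturler, and Embree [3, Theorem 1.2]. The contribution of this note is the observation that this principle yields the whole of Dollar and Wathen's theorem. We know of no earlier proof of the theorem by this route. The principle is reproved where it is used, and none of the proofs below relies on a cited result.

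Section 2 defines the preconditioner and checks that it is nonsingular. Section 3 proves the main theorem and improves [5, Theorem 4.4]. The later sections are not needed for those proofs: section 4 recovers the refinement for repeated eigenvalues [5, Theorem 4.3], and section 5 gives examples of sharpness.

## 2. The preconditioner.

Partition the $n$ variables into groups of sizes $m$ and $n-m$, so that

$$
A=\begin{bmatrix}A_{1,1}&A_{1,2}\\ A_{2,1}&A_{2,2}\end{bmatrix},\qquad
B=\begin{bmatrix}B_1&B_2\end{bmatrix},\qquad
x=\begin{bmatrix}x_1\\ x_2\end{bmatrix}.
$$

Assume that $B_1$ is nonsingular. (The word "dependent" in the statement of [5, Theorem 4.2] is a slip for "independent": both that statement and its proof use $B_1^{-1}$.) Set

$$
C=B_1^{-1}B_2,\qquad Z=\begin{bmatrix}-C\\ I\end{bmatrix}.
$$

Then $BZ=0$, and $Bx=0$ implies $x=Zx_2$.

The preconditioner of [5] is specified by two matrices of order $n-m$: a nonsingular $L_2$ and a symmetric, positive definite $D_2$. With $W=L_2D_2L_2^T$, it is the matrix (1.2) in which

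$$
G=\begin{bmatrix}A_{1,1}&A_{1,2}\\ A_{2,1}&G_{2,2}\end{bmatrix},\qquad
G_{2,2}=W-C^TA_{1,1}C+A_{2,1}C+C^TA_{1,2}.\tag{2.1}
$$

The further parameter $L_1$ of [5] affects the factors of $\mathcal P$ but not $\mathcal P$ itself.

**Lemma 2.1.** *If $B_1$ and $W$ are nonsingular, then so is the matrix $\mathcal P$ defined by (1.2) and (2.1).*

*Proof.* By (2.1),

$$
Z^TGZ=C^TA_{1,1}C-C^TA_{1,2}-A_{2,1}C+G_{2,2}=W.\tag{2.2}
$$

Suppose that $Gx+B^Ty=0$ and $Bx=0$. Then $x=Zx_2$, and multiplying the first equation by $Z^T$ gives $Wx_2=0$. Hence $x=0$. It follows that $B_1^Ty=0$, so $y=0$. $\square$

## 3. Dimension of the Krylov subspace.

The matrices $\mathcal A$ and $\mathcal P$ agree outside one block of order $n-m$. This is all that the main theorem requires.

**Theorem 3.1** (cf. [5, Theorem 4.2]). *Let $\mathcal A$ be as in (1.1), with $0<m<n$ and $B_1$ nonsingular. Let $L_2$ be nonsingular, let $D_2$ be symmetric, positive definite, and define $\mathcal P$ by (1.2) and (2.1). Then, for every $b\in\mathbb R^{n+m}$,*

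$$
\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)\le\operatorname{rank}(A_{2,2}-G_{2,2})+1\le n-m+1.
$$

*Proof.* By Lemma 2.1 we may write $\mathcal P^{-1}\mathcal A=I+R$, where

$$
R=\mathcal P^{-1}(\mathcal A-\mathcal P)=\mathcal P^{-1}\begin{bmatrix}0&0&0\\ 0&A_{2,2}-G_{2,2}&0\\ 0&0&0\end{bmatrix}.
$$

The subspace $\operatorname{span}\{b\}+\operatorname{range}(R)$ contains $b$ and is mapped into itself by $I+R$, so it contains $\mathcal K(\mathcal P^{-1}\mathcal A,b)$. Its dimension is at most $\operatorname{rank}(R)+1$, and $\operatorname{rank}(R)=\operatorname{rank}(A_{2,2}-G_{2,2})\le n-m$. $\square$

This proves Dollar and Wathen's theorem in full. Only the nonsingularity of $B_1$ and $W$ was used. The conclusion therefore holds without their hypothesis that $\mathcal A$ is nonsingular, and it persists if $A$ is nonsymmetric or $D_2$ is merely nonsingular.

Next consider the choice $W=A_{2,2}$, for which [5, Theorem 4.4] gives the bound $\min(2m+2,n-m+1)$. The rank estimate in the following proof is taken from there. Inserting it into Theorem 3.1 replaces $2m+2$ by $2m+1$.

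**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $A_{2,2}$ is positive definite and $D_2=L_2^{-1}A_{2,2}L_2^{-T}$. Then, for every $b\in\mathbb R^{n+m}$,*

$$
\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)\le\min(2m+1,\;n-m+1).
$$

*Proof.* Since $W=A_{2,2}$, equation (2.1) gives

$$
A_{2,2}-G_{2,2}=C^T(A_{1,1}C-A_{1,2})-A_{2,1}C.\tag{3.1}
$$

Each of the two terms on the right has rank at most $m$, because $C$ has $m$ rows. Now apply Theorem 3.1. $\square$

## 4. Repeated eigenvalues.

Let $H=Z^TAZ$ be the reduced Hessian, and let $\lambda_1,\dots,\lambda_{n-m}$ be the eigenvalues of $S=W^{-1}H$. In the notation of [5] we have $H=L_2\widehat D_2L_2^T$, so these are the eigenvalues of the problem $\widehat D_2z=\lambda D_2z$ in [5, (4.5)]. It is known from [6] that they make up the spectrum of $\mathcal P^{-1}\mathcal A$, together with $2m$ copies of $1$; see also [8]. The argument below rederives this for the present family and determines the largest Krylov dimension exactly.

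**Theorem 4.1.** *In the setting of Theorem 3.1, $\mathcal P^{-1}\mathcal A$ is similar to $\operatorname{diag}(I_{2m},S)$ and is diagonalizable. The maximum of $\dim\mathcal K(\mathcal P^{-1}\mathcal A,b)$ over $b\in\mathbb R^{n+m}$ equals the number $\nu$ of distinct values among $1,\lambda_1,\dots,\lambda_{n-m}$.*

*Proof.* Put $T=\mathcal P^{-1}\mathcal A$ and $J=[\,0\ \ I\ \ 0\,]^T\in\mathbb R^{(n+m)\times(n-m)}$, where each zero block has $m$ columns. By (2.2),

$$
H-W=Z^T(A-G)Z=A_{2,2}-G_{2,2},\tag{4.1}
$$

and therefore $T=I+\mathcal P^{-1}J(H-W)J^T$. Thus $T$ is the identity on the nullspace of $J^T$, which has dimension $2m$.

If $\mathcal P\begin{bmatrix}x\\ y\end{bmatrix}=Ju$, then $Bx=0$, so $x=Zx_2$. Multiplying the first $n$ equations by $Z^T$ gives $Wx_2=u$. This says that $J^T\mathcal P^{-1}J=W^{-1}$. The matrix $V=\mathcal P^{-1}JW$ therefore satisfies

$$
J^TV=I,\qquad TV=V+\mathcal P^{-1}J(H-W)=\mathcal P^{-1}JH=VS.
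$$

By the first identity, the columns of $V$ form a basis of a complement of the nullspace of $J^T$. By the second, $T$ acts on that complement as $S$. This proves the similarity.

The matrix $S$ is similar to the symmetric matrix $W^{-1/2}HW^{-1/2}$. Hence $T$ is diagonalizable over $\mathbb R$, with $\nu$ eigenspaces. The components of $b$ in these eigenspaces span an invariant subspace containing $b$, so $\dim\mathcal K(T,b)\le\nu$. If all the components are nonzero, a polynomial $f$ with $f(T)b=0$ must vanish at all $\nu$ eigenvalues. For such $b$, the vectors $b,Tb,\dots,T^{\nu-1}b$ are independent. $\square$

In particular, if all but $j$ of the $\lambda_i$ share one value, then $\nu\le j+2$. This is [5, Theorem 4.3].

## 5. Examples.

Fix $0<m<n$, write $k=n-m$, and take $L_2=I$. In both examples $A$ is positive definite and $B_1=I$, so $\mathcal A$ is nonsingular and the hypotheses of [5] hold.

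*Example 5.1* (sharpness of Theorem 3.1). Let $A=I$, $B=[\,I\ \ 0\,]$, and $D_2=\operatorname{diag}(2,3,\dots,k+1)$. Then $H=I$ and $\lambda_i=1/(i+1)$ for $i=1,\dots,k$. By Theorem 4.1, some $b$ gives dimension $k+1=n-m+1$.

*Example 5.2* (sharpness of Theorem 3.2). Let $p=\min(m,k)$ and $q=\min(2m,k)-p$, so that $0\le q\le m$. Define $X,Y\in\mathbb R^{m\times k}$ to be zero except for the entries

$$
X_{i,i}=2^{-i}\quad(1\le i\le p),\qquad Y_{i,p+i}=2^{-i}\quad(1\le i\le q).
$$

Set

$$
A=\begin{bmatrix}I&Y\\ Y^T&I\end{bmatrix},\qquad B=\begin{bmatrix}I&X+Y\end{bmatrix},\qquad D_2=A_{2,2}=I.
$$

The matrix $A$ is positive definite because $\|Y\|_2\le\frac12$. Here $C=X+Y$ and $W=I$, so (3.1) and (4.1) give

$$
S-I=X^TX-Y^TY=\operatorname{diag}(4^{-1},\dots,4^{-p},-4^{-1},\dots,-4^{-q},0,\dots,0).
$$

Thus $S$ has $p+q$ distinct eigenvalues other than $1$. By Theorem 4.1, some $b$ gives dimension $p+q+1=\min(2m+1,n-m+1)$.

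## 6. Conclusion.

The preconditioner (2.1) alters a single block of order $n-m$ in the saddle-point matrix. The preconditioned matrix is therefore the identity plus a matrix of rank at most $n-m$, and Dollar and Wathen's bound follows. Schilders' factorization remains the means of applying the preconditioner cheaply, but the bound does not depend on it.

When $A_{2,2}$ is positive definite and $W=A_{2,2}$, the same argument gives the sharp bound $\min(2m+1,n-m+1)$. All of these statements concern exact arithmetic, and iteration counts in floating-point arithmetic may be larger.

## REFERENCES

[1] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[2] Z.-H. Cao, *A class of constraint preconditioners for nonsymmetric saddle point matrices*, Numer. Math., 103 (2006), pp. 47–61.

[3] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

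[4] H. S. Dollar, N. I. M. Gould, and A. J. Wathen, *On implicit-factorization constraint preconditioners*, in Large-Scale Nonlinear Optimization, G. Di Pillo and M. Roma, eds., Springer, New York, 2006, pp. 61–82.

[5] H. S. Dollar and A. J. Wathen, *Approximate factorization constraint preconditioners for saddle-point matrices*, SIAM J. Sci. Comput., 27 (2006), pp. 1555–1572.

[6] C. Keller, N. I. M. Gould, and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300–1317.

[7] D. Loghin, *A note on constraint preconditioning*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1486–1495.

[8] J. Pestana and T. Rees, *Null-space preconditioners for saddle point systems*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1103–1128.
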